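\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Almost Global Selection of a Heteroclinic Cycle in Unstable Complete Odd Circulant Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the complete odd circulant game, each of $N=2n+1$ strategies beats $n$ others, a win pays $1+\gamma$ and a loss costs $1$. For constant $\gamma\in(-1,0)$ the replicator dynamics are known to approach the boundary of the simplex. We determine where on the boundary they go. For every odd $N\geq 3$, almost every trajectory converges to the same heteroclinic cycle, on which each strategy is replaced by the weakest of the $n$ strategies that beat it. For $N\geq5$ this cycle is not Lyapunov stable, and all $n$ challengers invade at the same rate. The ratios of successive residence times converge to an $n$-periodic pattern. For $N\geq 5$ this pattern depends on the initial condition, and its distribution is absolutely continuous with full support. The proof uses coordinates in which the dynamics behave like a first-in, first-out queue and preserve an explicit measure.
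\end{abstract}

\section{Introduction}

Cyclic competition has been observed in lizards \cite{SL96} and bacteria \cite{KRFB02}, and rock-paper-scissors is its standard model. When losses outweigh wins, the three strategies take turns dominating the population, for periods that grow geometrically \cite{ML75,HS98}. The time averages then accumulate on a triangle that does not depend on the initial condition \cite{G92,GH95}.

Griffin and Fan \cite{GF22} study an extension to $N=2n+1$ strategies, the \emph{complete odd circulant games}, in which a parameter $\gamma$ controls the payoff to the winner. The mixed equilibrium is stable for $\gamma>0$, and they consider the optimal way to approach it. For $\gamma<0$ they recall from \cite{HS98} that all other interior trajectories converge to the boundary. In this paper we ask \emph{which part of the boundary is reached, and in what order the strategies take over}. There are many candidates. Every edge of the simplex is a heteroclinic connection, and at each vertex all $n$ unstable eigenvalues equal $1+\gamma$.

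The closest work concerns $N=5$, or rock-paper-scissors-Spock-lizard, in a Lotka--Volterra form with two expansion rates $e_A,e_B$ and two contraction rates $c_A,c_B$. Afraimovich, Moses and Young \cite{AMY16} give conditions for the heteroclinic network as a whole to be asymptotically stable. Postlethwaite and Rucklidge \cite{PR22} find an intricate collection of parameter regions in which different periodic itineraries attract sets of positive measure. Castro et al.\ \cite{CFGL22} compute the stability indices of the four elementary cycles. These stability results are local, and those for individual cycles rest on the dominant eigenvalue of a transition matrix. Up to a change of time, our game with $N=5$ describes the species proportions when $e_A=e_B<c_A=c_B$. In that case the selected cycle has no strictly dominant eigenvalue (see Appendix \ref{app:Examples}). Viossat \cite{V14} proves almost global convergence to a heteroclinic cycle in a specially constructed seven-strategy game, where the cycle is asymptotically stable. We know of no earlier result that identifies the limit set of a typical trajectory of an unstable complete odd circulant game for any $N\geq5$.

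For constant $\gamma\in(-1,0)$, our main results are the following.
\begin{enumerate}
\item For every odd $N\geq3$, almost every trajectory converges to one explicit cycle through all $N$ vertices. Each strategy is succeeded by the challenger that loses to all the other challengers (Theorem \ref{thm:main}).
\item For almost every trajectory, the $m^\text{th}$ residence time is $c_m(1+\gamma)^{-m/n}+O(m)$, where $c_m$ is positive and $n$-periodic. For $N\geq5$, the limiting ratios of successive residence times have an absolutely continuous distribution with full support (Theorems \ref{thm:main} and \ref{thm:rhythm}).
\item The time average of almost every trajectory accumulates on an explicit polygon. For $N\geq5$, each such polygon arises from only a null set of initial conditions (Corollary \ref{cor:average}).
\end{enumerate}

Two ingredients have earlier sources. At $\gamma=0$ the system is the integrable Bogoyavlenskij--Itoh system \cite{B88,I87,EKV17}, and our coordinates are suggested by its form as a dressing chain \cite{VS93}. Computing volumes in logarithmic coordinates is a classical tool for the replicator equation \cite{HS98}. We use volume twice. It first shows that typical trajectories spend only logarithmic time away from the vertices. It then excludes trajectories that skip strategies or visit them only briefly, because these expand volume too quickly for the region to which they are confined.

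Section \ref{sec:Prelim} introduces the coordinates and the invariant measure. Section \ref{sec:General} analyzes individual trajectories, and Section \ref{sec:Main} proves the main results. Section \ref{sec:Conclusion} lists open questions. Appendix \ref{sec:TechProofs} contains two computational proofs, and Appendix \ref{app:Examples} specializes the results to $N=3,5$.

\section{Notation and Preliminary Results}\label{sec:Prelim}

Let $N=2n+1\geq3$. Let $\mathbf{L}_N$ and $\mathbf{M}_N$ be the circulant matrices with first rows $[0,-1,1,\dots,-1,1]$ and $[0,0,1,\dots,0,1]$. The payoff matrix in \cite{GF22} is $\mathbf{A}_N(\gamma)=\mathbf{L}_N+\gamma\mathbf{M}_N$. Throughout,
\[
\beta=1+\gamma\in(0,1)
\]
is constant. Strategy $i$ beats $i+2,i+4,\dots,i+2n$. We give the new label $m$ to strategy $i\equiv-2m \pmod N$, so that $m$ beats $m-1,\dots,m-n$ and loses to $m+1,\dots,m+n$. Indices of strategies and of vector components are read modulo $N$. On the simplex $\Delta_N$, the replicator dynamics become
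\begin{equation}
\dot u_m=u_m\left(f_m-\bar f\right),\qquad f_m=\beta\sum_{k=1}^nu_{m-k}-\sum_{k=1}^nu_{m+k}.
\label{eqn:Rep}
\end{equation}
The mean payoff is $\bar f=-(1-\beta)E$, where
\[
E=\sum_{1\leq l<m\leq N}u_lu_m=\tfrac12\left(1-\|\mathbf{u}\|^2\right).
\]
Note that $E\geq u_l(1-u_l)$ for each $l$, and that $2E\geq1-\max_lu_l$.

Among the challengers $m+1,\dots,m+n$ of strategy $m$, the first loses to all the others. With $\mathbf{e}_m$ denoting the vertices of $\Delta_N$, the cycle of interest is
\[
\Gamma=\bigcup_{m=1}^{N}[\mathbf{e}_m,\mathbf{e}_{m+1}].
\]
In the original labels it is the cycle $i\to i-2$. For $N\geq5$ it is not Lyapunov stable, since the connection from $\mathbf{e}_m$ to $\mathbf{e}_{m+2}$ leaves it.

For $\mathbf{w}\in\mathbb{R}^N$ define
\begin{equation}
R_m=w_{m+1}+\dots+w_{m+n},\qquad \Theta=-\log\sum_{m=1}^Ne^{-R_m},\qquad u_m=e^{\Theta-R_m},
\label{eqn:Lift}
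\end{equation}
and consider the system
\begin{equation}
\dot w_m=u_m-\beta u_{m+n}.
\label{eqn:w}
\end{equation}
One can think of $w_m$ as a reservoir that is filled by strategy $m$ and drained by strategy $m+n$. Let $\Sigma_t=\{\mathbf{w}:\sum_mw_m=(1-\beta)t\}$. The flow carries $\Sigma_s$ to $\Sigma_t$ in time $t-s$. We measure volume on $\Sigma_t$ using any $N-1$ of the coordinates, and let $\mu$ be the measure with density $e^{-\Theta}$. The next lemma is proved in Appendix \ref{sec:TechProofs}.

\begin{lemma}\label{lem:lift}
The map $\mathbf{w}\mapsto\mathbf{u}$ is a diffeomorphism from each $\Sigma_t$ to the interior of $\Delta_N$, and it takes solutions of \eqref{eqn:w} to solutions of \eqref{eqn:Rep}. Furthermore:
\begin{enumerate}
\item $\dot\Theta=(1-\beta)E$, so $\Theta$ is increasing;
\item the flow from $\Sigma_s$ to $\Sigma_t$ preserves $\mu$;
\item $\sum_me^{-w_m}$ is decreasing along solutions.
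\end{enumerate}
\end{lemma}

Let $\Omega_t=\{\mathbf{w}\in\Sigma_t:\sum_me^{-w_m}<1\}$. On this set all $w_m$ are positive, and so is $\Theta$. Its volume is at most $t^{N-1}$, and the flow maps $\Omega_s$ into $\Omega_t$ for $t\geq s$. Adding the same constant to every $w_m$ does not change $\mathbf{u}$, so each interior state is represented in $\Omega_s$ for all large $s$.

From now on, a \emph{trajectory} is a solution of \eqref{eqn:w} that starts in $\Omega_s$ at an integer time $s\geq2$. Our final conclusions are unaffected by this shift of the time origin. To prove them for almost every state in $\Delta_N$, it is enough to prove them for $\mu$-almost every point of each $\Omega_s$.

Call a trajectory \emph{tame from $T$} if $\Theta(t)\leq N\log(2t)$ for all $t\geq T$, and \emph{tame} if this holds for some $T\geq s$.

\begin{lemma}\label{lem:tame}
For $T\geq s$, the points of $\Omega_s$ whose trajectories are not tame from $T$ form a set of $\mu$-measure at most $2/T$. Consequently almost every trajectory is tame.
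\end{lemma}
\begin{proof}
The part of $\Omega_t$ where $\Theta>N\log t$ has $\mu$-measure at most $t^{-N}t^{N-1}=1/t$, and so does its preimage in $\Omega_s$. Remove these preimages for $t=T,2T,4T,\dots$. The remaining trajectories are tame from $T$, because $\Theta$ is increasing.
\end{proof}

\section{Tame Trajectories and Some General Results}\label{sec:General}

A \emph{leader} at time $t$ is a strategy of maximal frequency, and a \emph{reign} is a maximal time interval during which one strategy leads. From \eqref{eqn:Rep} we have $f_{m+1}-f_m=\beta u_m+u_{m+1}-(1+\beta)u_{m+n+1}$. Summing, for $a<b\leq a+n$:
\begin{equation}
\frac{d}{dt}\log\frac{u_b}{u_a}=\beta u_a+u_b+(1+\beta)\sum_{a<l<b}u_l-(1+\beta)\sum_{a+n<l\leq b+n}u_l.
\label{eqn:ratio}
\end{equation}

\subsection{The Order of Succession}\label{sec:order}

In this subsection the trajectory is tame from $T\geq T_0$, where $T_0$ is sufficiently large. Both $T_0$ and the constants in $O(\cdot)$ depend only on $N$ and $\beta$.

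\begin{lemma}\label{lem:order}
On $[T,\infty)$ ties for the lead are isolated, and each new leader beats its predecessor.
\end{lemma}
\begin{proof}
Any two distinct strategies can be written as $a,b$ with $a<b\leq a+n$. Suppose both lead at time $t$. For $a+n<l\leq b+n$, the index intervals $(a,a+n]$, $(b,b+n]$ and $(l,l+n]$ cover all residues modulo $N$. Since $\mathbf{w}$ is positive, $R_a+R_b+R_l\geq(1-\beta)t$. As $u_a,u_b\geq1/N$, this gives
\[
u_l\leq N^2e^{3\Theta-(1-\beta)t}\leq N^2(2t)^{3N}e^{-(1-\beta)t}.
\]
Hence \eqref{eqn:ratio} is positive at time $t$. Near $t$ only the tied strategies can lead, and the ratio of any two of them moves strictly in favor of the one that beats the other. Both claims follow.
\end{proof}

We may therefore label the leader by a nondecreasing, right-continuous function $j:[T,\infty)\to\mathbb{Z}$ whose jumps are isolated and of size at most $n$. A leader $a$ has $R_a\leq\Theta+\log N$, so
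\begin{equation}
w_{a+1}(t),\dots,w_{a+n}(t)=O(\log t)\qquad\text{if $a$ leads at time $t$.}
\label{eqn:small}
\end{equation}
Moreover, $1-u_{j(t)}\leq2E$ and Lemma \ref{lem:lift} give
\begin{equation}
\int_T^t\left\|\mathbf{u}-\mathbf{e}_{j}\right\|=O(\log t).
\label{eqn:pure}
\end{equation}
Thus for $T\leq t'\leq t$, with $|\cdot|$ denoting the length of a subset of $[t',t]$:
\begin{equation}
w_l(t)-w_l(t')=\left|\{j\equiv l\}\right|-\beta\left|\{j\equiv l+n\}\right|+O(\log t).
\label{eqn:book}
\end{equation}
If $j$ were eventually constant, $w_{j-n}$ would become negative. Hence $j(t)\to\infty$. For integers $m>j(T)$ let
\[
t_m=\min\{t:j(t)\geq m\},\qquad \tau_m=t_{m+1}-t_m.
\]
These sequences are indexed by integers and not by residues. The number $\tau_m$ is the length of reign $m$, and it is zero if $m$ is skipped. The next lemma shows that the reservoirs are emptied in the order in which they were filled.

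\begin{lemma}\label{lem:queue}
For $m>j(T)$, the coordinates $w_m,\dots,w_{m+n}$ are $O(\log t_m)$ at time $t_m$. For $m>j(T)+n$ and $t\in[t_m,t_{m+1}]$,
\begin{equation}
w_l(t)=O(\log t)+
\begin{cases}
\tau_{m-n}-\beta(t-t_m)&\text{if } l=m-n,\\
\tau_l&\text{if } m-n<l<m,\\
t-t_m&\text{if } l=m,\\
0&\text{if } m<l\leq m+n.
\end{cases}
\label{eqn:queue}
\end{equation}
\end{lemma}
\begin{proof}
At time $t_m$ there are leaders $a<m\leq b\leq a+n$. By \eqref{eqn:small}, $w_l=O(\log t_m)$ for $a<l\leq b+n$, which proves the first claim. For $m-n\leq l\leq m$, apply \eqref{eqn:book} with $t'=t_l$, noting that $l\leq j\leq m\leq l+n$ on $[t_l,t)$. The last case follows from \eqref{eqn:small} if $\tau_m>0$, and from the first claim if $\tau_m=0$.
\end{proof}

\begin{proposition}\label{prop:times}
There is a positive nondecreasing sequence $(S_m)_{m\in\mathbb{Z}}$ such that $S_{m+n}=S_m/\beta$ and
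\[
t_m=S_m+O(\log t_m)\qquad\text{for } m>j(T).
\]
\end{proposition}
\begin{proof}
Sum \eqref{eqn:queue} over all coordinates at time $t_{m+n}$. This gives $(1-\beta)t_{m+n}=t_{m+n}-t_m+O(\log t_{m+n})$, that is,
\[
\beta t_{m+n}=t_m+O(\log t_{m+n}).
\]
For large $T_0$ it follows that $t_{m+n}\leq2t_m/\beta$, and so $\log t_{m+qn}=O(q+\log t_m)$. The successive differences of $\beta^qt_{m+qn}$ are therefore $O(\beta^q(q+\log t_m))$. Hence $S_m=\lim_{q\to\infty}\beta^qt_{m+qn}$ exists and equals $t_m+O(\log t_m)$, which is positive for large $T_0$. Monotonicity and the relation $S_{m+n}=S_m/\beta$ follow from the definition, and this relation extends the sequence to $\mathbb{Z}$.
\end{proof}

Put $\sigma_m=S_{m+1}-S_m$. Then
\begin{equation}
\sigma_m\geq0,\qquad\sigma_{m+n}=\sigma_m/\beta,\qquad S_m=\sum_{l<m}\sigma_l,\qquad\tau_m=\sigma_m+O(\log t_m).
\label{eqn:sigma}
\end{equation}
Call $m$ \emph{long} if $\sigma_m>0$. This depends only on $m$ modulo $n$. Let $p$ be the number of long residues modulo $n$. Since $S_{m+n}>S_m$, we have $1\leq p\leq n$. We will show that $p=n$ almost everywhere.

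\subsection{Passages Between Long Reigns}

Fix a tame trajectory. Constants may now depend on it. A quantity is \emph{negligible} if it is $O(e^{-ct})$ for some $c>0$. For large long $m$, let $h_m=(t_m+t_{m+1})/2$. Consecutive long indices $a<b$ satisfy $b\leq a+n$, and we call $[h_a,h_b]$ the \emph{passage} from $a$ to $b$. The ratio $h_b/h_a$ is bounded, so the integral of a negligible function over a passage is negligible.

\begin{lemma}\label{lem:passage}
During the passage from $a$ to $b$, all strategies other than $a,\dots,b$ have negligible frequency. At time $h_b$, all strategies other than $b$ have negligible frequency.
\end{lemma}
\begin{proof}
For large long $m$, Equations \eqref{eqn:queue} and \eqref{eqn:sigma} give $w_m(t)\geq\sigma_m/2-O(\log t)\geq ct$ on $[h_m,h_{m+n}]$. This interval contains the passage both for $m=a$ and for $m=b-n$. Now $R_l\geq w_{b-n}$ for $b<l\leq b+n$, and $R_l\geq w_a$ for $a+n<l\leq a+2n$. These ranges cover all strategies other than $a,\dots,b$. Since $u_l=e^{\Theta-R_l}$ and $\Theta=O(\log t)$, the first claim follows.

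Let $b'$ be the next long index after $b$. The time $h_b$ belongs to two passages. The intervals $[a,b]$ and $[b,b']$ share only the residue $b$, because $b'-a\leq2n<N$. This proves the second claim.
\end{proof}

Define the \emph{excess} of the passage from $a$ to $b$ by
\[
X_a=\Theta(h_b)-\Theta(h_a)-\log(1/\beta).
\]
By Lemma \ref{lem:lift}, the flow expands volume by the factor $e^{X_a}/\beta$ during this passage. The following lemma, proved in Appendix \ref{sec:TechProofs}, says that a passage along a single edge gives the smallest possible expansion.

\begin{lemma}\label{lem:excess}
Up to negligible errors, $X_a\geq0$, with equality if $b=a+1$, and
\[
\beta(1-\beta)\int_{h_a}^{h_b}u_l(1-u_l)\,dt\leq2X_a\qquad\text{for } a<l<b.
\]
\end{lemma}

A passage with $b-a\geq2$ could still have small excess, by staying close to the edge $[\mathbf{e}_a,\mathbf{e}_b]$. The key point is that it cannot do so again $2n$ indices later.

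\begin{lemma}\label{lem:twice}
There is a $\delta>0$, depending only on $N$ and $\beta$, such that $\max(X_a,X_{a+2n})\geq\delta$ for all sufficiently large consecutive long indices $a<b$ with $b-a\geq2$.
\end{lemma}
\begin{proof}
Put $C_0=(1+\log(1/\beta))/(1-\beta)$, and fix $\eta\in(0,1/2)$ with $\log\frac{1}{2\eta}>4nC_0+1$. Suppose that $X_a$ and $X_{a+2n}$ are both less than $\delta\leq1$. Then $\int E\,dt\leq C_0$ over each of the two passages.

The intermediate strategies of the first passage are $a+1,\dots,b-1$. The second passage goes from $a+2n\equiv a-1$ to $b+2n\equiv b-1$, so its intermediate strategies are $a,\dots,b-2$. Each intermediate strategy is negligible at the start of its passage, and $|\dot u_l|\leq2u_l(1-u_l)$. By Lemma \ref{lem:excess}, if $\delta$ is small in terms of $\eta$ and $\beta$, and $a$ is large, its frequency stays below $\eta$ throughout that passage.

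Let $t'$ be the last time in the first passage at which $u_a=1/2$. Let $t''$ be the first time in the second passage at which $u_{b-1}=1/2$. Set
\[
D=\log(u_{b-1}/u_a),\qquad U=u_a+\dots+u_{b-1}.
\]
Then $D(t')\leq\log(2\eta)$ and $D(t'')\geq-\log(2\eta)$, while $\dot D\leq2U$ by \eqref{eqn:ratio}.

On $[t',h_b]$ and on $[h_{a+2n},t'']$ every term of $U$ is at most $1/2$, and therefore at most $2E$. Thus $U\leq2nE$ on these intervals. On $[h_b,h_{a+2n}]$, Lemma \ref{lem:passage} shows that all strategies other than $b,\dots,a+2n$ are negligible. Those other strategies are exactly $a,\dots,b-1$, so $U$ is negligible there. For large $a$ we obtain
\[
2\log\frac1{2\eta}\leq D(t'')-D(t')\leq2\int_{t'}^{t''}U\,dt\leq2(4nC_0+1),
\]
contradicting the choice of $\eta$.
\end{proof}

\begin{corollary}\label{cor:growth}
There is an $\epsilon>0$, depending only on $N$ and $\beta$, such that every tame trajectory with $p<n$ satisfies $\Theta(t)\geq(p+\epsilon)\log t$ for all large $t$.
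\end{corollary}
\begin{proof}
Since $p<n$, there are consecutive long indices with $b-a\geq2$. Let $a$ tend to infinity in steps of $3n$. The interval $[h_a,h_{a+3n}]$ consists of $3p$ passages, including those that start at $a$ and $a+2n$. By Lemmas \ref{lem:excess} and \ref{lem:twice}, $\Theta$ increases over it by at least $3p\log(1/\beta)+\delta-o(1)$. Meanwhile $\log t$ increases by $3\log(1/\beta)+o(1)$. Since $\Theta$ is monotone, we may take $\epsilon=\delta/(6\log(1/\beta))$.
\end{proof}

\section{Cycle Selection in Complete Odd Circulant Games}\label{sec:Main}

Call a trajectory \emph{regular} if it is tame and $p=n$.

\begin{theorem}\label{thm:main}
Let $N=2n+1\geq3$, and let $\gamma\in(-1,0)$ be constant. For Lebesgue almost every initial condition in $\Delta_N$, the solution of the replicator dynamics \eqref{eqn:Rep} has the following properties.
\begin{enumerate}
\item Its $\omega$-limit set is $\Gamma$, and its distance from $\Gamma$ decays exponentially in $t$.
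\item After a finite time, every change of leader is from a strategy $m$ to $m+1$.
\item The lengths of successive reigns satisfy
\[
\tau_m=c_m(1+\gamma)^{-m/n}+O(m),\qquad\text{where } c_{m+n}=c_m>0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that almost every trajectory is regular. Consider a tame trajectory with $p<n$. At most $p+1$ of the indices $m-n,\dots,m$ are long. By \eqref{eqn:queue} and \eqref{eqn:sigma}, at every large time all but at most $p+1$ coordinates of $\mathbf{w}(t)$ are $O(\log t)$.

Fix $s$ and $p<n$. For an integer $K\geq s$, let $B_K\subset\Omega_s$ consist of the points such that, for all $t\geq K$,
\[
\Theta(t)\geq(p+\epsilon)\log t\quad\text{and}\quad\#\{l:w_l(t)>K\log t\}\leq p+1.
\]
By Corollary \ref{cor:growth}, each tame trajectory with this $s$ and $p$ starts in some $B_K$. The second condition defines a subset of $\Omega_t$ of volume at most $\binom{N}{p+1}t^p(K\log t)^{N-1-p}$, because one of the $p+1$ unrestricted coordinates is determined by all the others. The invariance of $\mu$ and the first condition now give
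\[
\mu(B_K)\leq t^{-p-\epsilon}\binom{N}{p+1}t^p(K\log t)^{N-1-p}.
\]
Letting $t\to\infty$ shows that $\mu(B_K)=0$. With Lemma \ref{lem:tame}, almost every trajectory is regular.

On a regular trajectory every late passage goes from some $m$ to $m+1$. By Lemma \ref{lem:passage} it stays within negligible distance of $[\mathbf{e}_m,\mathbf{e}_{m+1}]$ and runs from one end of this edge to the other. This proves the first property. The other two follow from \eqref{eqn:sigma}, with $c_m=\beta^{m/n}\sigma_m$.
\end{proof}

An exceptional set is unavoidable. It contains the mixed equilibrium and, for composite $N$, every state fixed by a nontrivial rotation of the strategies.

\subsection{The Distribution of the Residence Times}

On a regular trajectory, $\tau_{m+1}/\tau_m-r_m\to0$, where $r_m=\sigma_{m+1}/\sigma_m$ is $n$-periodic. We call $\mathbf{r}=(r_1,\dots,r_n)$, taken up to cyclic shift, the \emph{rhythm} of the trajectory. It belongs to
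\[
\mathcal{P}=\left\{\mathbf{r}\in(0,\infty)^n:r_1r_2\cdots r_n=1/\beta\right\},
\]
which we equip with $(n-1)$-dimensional Lebesgue measure. Conversely, each $\mathbf{r}\in\mathcal{P}$ determines sequences $\sigma_m$ and $S_m$ up to a common factor. To study the rhythm we need a sharper form of \eqref{eqn:small}.

\begin{lemma}\label{lem:sharp}
On a regular trajectory, $\Theta(t)=n\log t+O(1)$, and $w_l(t)=\log t+O(1)$ for $j(t)<l\leq j(t)+n$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:excess} the excesses are negligible, and hence summable. Thus $\Theta(h_m)=m\log(1/\beta)+O(1)=n\log h_m+O(1)$, and monotonicity gives the first claim.

At time $h_m$, the difference $R_m-\Theta=-\log u_m$ is negligible. During the passage from $m$ to $m+1$, the derivative $\dot w_l$ is negligible for $m+2\leq l\leq m+n$. Comparing $R_{m+1}(h_{m+1})$ with $R_m(h_m)$, we find that up to a negligible error
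\[
w_{m+n+1}(h_{m+1})=w_{m+1}(h_m)+\log(1/\beta).
\]
So, up to summable errors, each passage shifts the vector $(w_{m+1},\dots,w_{m+n})(h_m)$ cyclically and adds $\log(1/\beta)$ to the entry moved to the end. Every entry is therefore $\frac mn\log(1/\beta)+O(1)=\log h_m+O(1)$.

By \eqref{eqn:queue} the other coordinates are at least $ch_m$. Hence $\sum_le^{-w_l}=O(1/t)$ at the times $h_m$, and by Lemma \ref{lem:lift} at all times. This gives $w_l(t)\geq\log t-O(1)$ for every $l$. The upper bounds follow from $R_{j(t)}\leq\Theta+\log N=n\log t+O(1)$.
\end{proof}

\begin{theorem}\label{thm:rhythm}
Let $N\geq5$ be odd, let $\gamma\in(-1,0)$ be constant, and choose the initial condition uniformly in $\Delta_N$. The rhythm lies in any given null subset of $\mathcal{P}$ with probability zero, and in any given nonempty open subset with positive probability.
\end{theorem}
\begin{proof}
\emph{Absolute continuity.} By inner regularity of the distribution of the rhythm, it suffices to consider a compact, shift-invariant null set $\mathcal{N}\subset\mathcal{P}$. Let $\mathcal{M}\subset\mathbb{R}^n$ be the image of $\mathcal{N}\times[0,1]$ under the map
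\[
(\mathbf{r},\theta)\longmapsto\frac{(\sigma_{1-n},\dots,\sigma_{-1},\theta\sigma_0)}{S_0+\theta\sigma_0}.
\]
This is a smooth map between $n$-dimensional manifolds, so $\mathcal{M}$ is compact and null.

Take a regular trajectory with rhythm in $\mathcal{N}$. By Lemma \ref{lem:sharp} and Equations \eqref{eqn:queue} and \eqref{eqn:sigma}, there is an integer $K$ such that for every $t\geq K$, with $m=j(t)$:
\begin{itemize}
\item $\Theta(t)\geq n\log t-K$;
\item $|w_l(t)-\log t|\leq K$ for $m<l\leq m+n$;
\item $(w_{m-n+1}(t),\dots,w_m(t))/t$ lies within $K(\log t)/t$ of $\mathcal{M}$.
\end{itemize}
The last two conditions restrict $N-1$ distinct coordinates. Allowing for the $N$ possible leaders, they confine $\mathbf{w}(t)$ to a subset of $\Sigma_t$ of volume $o(t^n)$. The first condition bounds the density of $\mu$ by $e^Kt^{-n}$. Letting $t\to\infty$, the trajectories with given $s$ and $K$ form a $\mu$-null set.

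\emph{Full support.} Fix $\mathbf{r}^*\in\mathcal{P}$, with sequences $\sigma_m^*$ and $S_m^*$ normalized by $S_0^*=1$. Then $\sigma^*_{-n}+\dots+\sigma^*_{-1}=1-\beta$. Let $Q_s\subset\Sigma_s$ be the box of unit volume defined by
\[
w_l\in s\sigma_l^*+[0,1]\ \ (-n<l<0),\qquad w_0\in[N+2,N+3],\qquad w_l\in[N,N+1]\ \ (0<l\leq n).
\]
The remaining coordinate is $w_{-n}=s\sigma^*_{-n}+O(1)$. For large $s$ we have $Q_s\subset\Omega_s$, the only leader on $Q_s$ is $0$, and $\Theta\leq R_0\leq n(N+1)$. Hence $\mu(Q_s)\geq e^{-n(N+1)}$. By Lemma \ref{lem:tame} and the proof of Theorem \ref{thm:main}, for large $s$ a subset of $Q_s$ of positive measure is regular and tame from $s$.

For these trajectories the estimates of Section \ref{sec:order} hold uniformly, with $T=s$ and $j(s)=0$. Let $1\leq m\leq n$, and sum \eqref{eqn:book} on $[s,t_m]$ over $-n\leq l<m-n$. By the first claim of Lemma \ref{lem:queue}, these coordinates are $O(\log t_m)$ at time $t_m$. On $[s,t_m)$ we have $0\leq j<m$, so $j\equiv l$ for none of these $l$, and $j\equiv l+n$ for exactly one. Therefore
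\[
\beta(t_m-s)=s\left(S^*_{m-n}-S^*_{-n}\right)+O(\log t_m)=\beta s\left(S_m^*-1\right)+O(\log t_m).
\]
It follows that $t_m=sS_m^*+O(\log s)$. By Proposition \ref{prop:times}, $S_m=sS_m^*+O(\log s)$ for $1\leq m\leq n$. These $n$ terms determine the whole sequence, so the rhythm tends uniformly to $\mathbf{r}^*$ as $s\to\infty$.
\end{proof}

\subsection{Time Averages}

\begin{corollary}\label{cor:average}
Under the hypotheses of Theorem \ref{thm:main}, for almost every initial condition the set of limit points of the time average of $\mathbf{u}$ is the closed polygon with successive vertices
\[
\mathbf{P}_m=\frac{1}{S_m}\sum_{l<m}\sigma_l\mathbf{e}_l,\qquad\mathbf{P}_{m+nN}=\mathbf{P}_m.
\]
If $N\geq5$, each such polygon arises from only a null set of initial conditions.
\end{corollary}
\begin{proof}
On a regular trajectory write $t=t_m+\theta\tau_m$ with $\theta\in[0,1]$. By \eqref{eqn:pure} and \eqref{eqn:sigma}, the average up to time $t$ is
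\[
\mathbf{x}=\frac{S_m\mathbf{P}_m+\theta\sigma_m\mathbf{e}_m}{S_m+\theta\sigma_m}
\]
with an error $O(\log^2t/t)$. As $\theta$ varies, $\mathbf{x}$ traces the segment $[\mathbf{P}_m,\mathbf{P}_{m+1}]$. This proves the first claim.

The vector with components $x_l-\beta x_{l+n}$ is proportional to
\[
\left((1-\theta)\sigma_{m-n},\ \sigma_{m-n+1},\ \dots,\ \sigma_{m-1},\ \theta\sigma_m\right)
\]
in positions $m-n,\dots,m$, and it vanishes elsewhere. When $0<\theta<1$, its support determines $m$ modulo $N$. The first entry plus $\beta$ times the last is $\sigma_{m-n}$, so we recover $n$ consecutive terms of $(\sigma_l)$ up to scale. Thus the polygon determines the rhythm, and Theorem \ref{thm:rhythm} gives the second claim.
\end{proof}

\section{Final Discussion and Future Directions}\label{sec:Conclusion}

For constant $\gamma\in(-1,0)$, a typical population eventually passes through the strategies in a fixed order. For $N\geq5$, the relative lengths of the reigns retain $n-1$ parameters of the initial condition forever. Griffin and Fan \cite{GF22} ask about controls that eliminate chosen species. Theorem \ref{thm:main} shows that a constant control in this range almost never eliminates any, since every strategy returns infinitely often to a frequency near one.

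Several questions remain. Equation \eqref{eqn:w}, the monotone quantities and the invariant measure persist when $\gamma(t)\in(-1,0)$ is an open-loop control, but Lemma \ref{lem:excess} uses a constant $\gamma$. We do not know whether such a control can change the order of succession for a set of initial conditions of positive measure. We have also not determined the dimension of the exceptional set. Finally, our coordinates rely on all wins being equal and all losses being equal. The results of \cite{PR22} show that unequal rates allow much more complicated itineraries.

\appendix

\section{Technical Proofs}\label{sec:TechProofs}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
We have $R_m-R_{m-1}=w_{m+n}-w_m$ and $\gcd(n,N)=1$. So if all $R_m$ vanish, then $\mathbf{w}$ is constant and hence zero. The linear map $\mathbf{w}\mapsto(R_m)$ is therefore invertible, and it preserves the line of constant vectors. Since an interior state is determined by the vector $(\log u_m)$ modulo constants, \eqref{eqn:Lift} restricts to a diffeomorphism on each $\Sigma_t$. From \eqref{eqn:w},
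\[
\dot R_m=\sum_{k=1}^nu_{m+k}-\beta\sum_{k=1}^nu_{m+n+k}=-f_m,\qquad\dot\Theta=\sum_mu_m\dot R_m=-\bar f=(1-\beta)E.
\]
This proves Part 1, and it gives $\dot u_m=u_m(\dot\Theta-\dot R_m)=u_m(f_m-\bar f)$.

The sums $R_m$ and $R_{m+n}$ together contain each coordinate other than $w_m$ exactly once. In particular neither involves $w_m$, so the divergence of \eqref{eqn:w} is
\[
\sum_m\frac{\partial}{\partial w_m}\left(u_m-\beta u_{m+n}\right)=\sum_m\left(u_m-\beta u_{m+n}\right)\frac{\partial\Theta}{\partial w_m}=\dot\Theta.
\]
By Liouville's formula the flow has Jacobian $e^{\Theta(t)-\Theta(s)}$. It changes $\sum_mw_m$ by a constant, so its restriction to $\Sigma_s$ has the same Jacobian. This proves Part 2.

The same observation shows that $g=u_mu_{m+n}e^{-w_m}=\exp(2\Theta-\sum_lw_l)$ does not depend on $m$. Hence
\[
\frac{d}{dt}\sum_me^{-w_m}=g\sum_m\left(\frac{\beta}{u_m}-\frac1{u_{m+n}}\right)=-(1-\beta)g\sum_m\frac1{u_m}<0.\qedhere
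\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:excess}]
We omit negligible errors throughout. By Lemma \ref{lem:passage} only the strategies $a,\dots,b$ contribute. Since $b-a\leq n$, each of them beats those with smaller index. Fix $q$ with $a<q\leq b$, and let $V=u_q+\dots+u_b$. Let $E_-$ and $E_+$ be the sums of $u_lu_{l'}$ over pairs $l<l'$ in $[a,q-1]$ and in $[q,b]$ respectively. Then
\[
E=E_-+E_++V(1-V),\qquad\dot V=\beta V(1-V)-(1-\beta)E_++(1-\beta)EV.
\]
With $\rho=\beta+(1-\beta)V$, these give $\rho E-\dot V=\beta E_-+E_+$. Multiplying by $(1-\beta)/\rho$,
\[
\dot\Theta-\frac{d}{dt}\log\rho=(1-\beta)\frac{\beta E_-+E_+}{\rho}.
\]
During the passage $\rho$ goes from $\beta$ to $1$. Therefore
\[
X_a=(1-\beta)\int_{h_a}^{h_b}\frac{\beta E_-+E_+}{\rho}\,dt\geq\beta(1-\beta)\int_{h_a}^{h_b}(E_-+E_+)\,dt\geq0.
\]
If $b=a+1$ then $E_-=E_+=0$, and so $X_a=0$. Now let $a<l<b$. The choice $q=l$ gives $E_+\geq u_l(u_{l+1}+\dots+u_b)$, and the choice $q=l+1$ gives $E_-\geq u_l(u_a+\dots+u_{l-1})$. Adding the two resulting inequalities completes the proof.
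\end{proof}

\section{Examples with $N=3,5$}\label{app:Examples}

For $N=3$, the cycle $\Gamma$ is the whole boundary and $\mathcal{P}$ is a single point. We recover the classical ratio $\tau_{m+1}/\tau_m\to1/\beta$ and the limiting triangle of \cite{G92,GH95}.

For $N=5$, list the original strategies as rock, paper, scissors, Spock, lizard. Almost every trajectory eventually follows
\[
\text{rock}\to\text{Spock}\to\text{paper}\to\text{lizard}\to\text{scissors}\to\text{rock}.
\]
This is the Star cycle of \cite{CFGL22} and the cycle of type B in \cite{PR22}. For instance, paper and Spock both invade rock at rate $\beta$, and paper beats Spock, but Spock is the one that takes over. In the limit the ratios $\tau_{m+1}/\tau_m$ alternate between two numbers $r$ and $1/(\beta r)$. The value of $r$ falls in every open subinterval of $(0,\infty)$ with positive probability. Growth at a single ratio, $r=\beta^{-1/2}$, has probability zero.

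This agrees with the usual linear approximation near $\Gamma$, in which $\log u_m$ falls at rate $1$ for $n$ reigns and then rises at rate $\beta$ for $n$ reigns. The resulting recurrence for the residence times has characteristic polynomial
\[
(1+z+\dots+z^{n-1})(\beta z^n-1).
\]
It has $n$ roots of maximal modulus, which for $N=5$ are $\pm\beta^{-1/2}$.

\end{document}
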